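# When Lateness Shortens the Queue: a Sharp Threshold for the EDA/D/1 Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete-time queue $EDA/D/1$, one customer is scheduled per unit time. Each shows up with probability $\rho<1$, after an exponential delay of mean $\sigma$, and needs one slot of service. We ask whether the stationary mean wait increases with $\sigma$. It need not: for every $\sigma$ there are loads at which its derivative is negative. As $\rho\to1$, the largest $\sigma$ at which monotonicity fails is asymptotic to $\gamma_*^{-1}\log\frac1{1-\rho}$, where $\gamma_*\approx36.0$ is determined by a dilogarithm and a theta function. In contrast, raising the mean number of missed slots by exactly one increases the queue in the increasing convex order, at every load. Finally, an independent geometric delay of mean $m$, added to any i.i.d. non-negative integer delays of finite mean, lowers the mean wait by at most the fractional part of $m$. This bound is best possible.

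## 1. Introduction

Customers are booked at the integer times, and the $i$th one reaches a single server at time
$$t_i=i+\xi_i,\qquad i\in\mathbb Z, \tag{1.1}$$
where the $\xi_i$ are independent exponential variables of mean $\sigma=1/\beta$. Each customer independently balks with probability $\varepsilon=1-\rho\in(0,1)$. At each integer time the server takes one waiting customer, if there is one. This is the $EDA/D/1$ queue of Lancia, Guadagni, Ndreca and Scoppola [11]. We write
$$q=e^{-\beta},\qquad p=1-q,\qquad m=q/p,\qquad \Lambda=\log(1/\varepsilon).$$
Thus $m=\mathbb E\lfloor\xi_i\rfloor$ is the mean number of slots a customer misses by being late. Let $w(\sigma,\rho)$ be the stationary mean number of further slots lost in the queue. The mean queue length is $\rho(1+w)$.

Punctual customers never wait, while as $\sigma\to\infty$ the arrivals become Poisson. One therefore expects $w$ to increase with $\sigma$. This paper asks whether it does. The question bears on the purpose of the model: one reason given in [7] for using scheduled arrivals in air traffic is to forecast the benefit of better punctuality.

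The process (1.1) goes back to Winsten [15] and Kendall [10]. For exponential delays, [11] proves ergodicity, finds the law of the number of late customers, and shows that the stationary distribution decays super-exponentially. Guadagni, Ndreca and Scoppola [7] simulate the mean queue as a function of the spread of the delays. For bounded delays they also identify an integer that is conserved during busy periods at load one, and build an approximation on it. Its analogue $W$ is central below. More recent work treats heavy traffic with Pareto delays [1], stability at critical load [2], and many-sources large deviations [5].

Known comparison results concern the two extremes. Regular input is optimal for a large class of queueing costs [8], and perturbed lattices are dominated by Poisson processes in the directionally convex order [4]. We know of no earlier theorem or counterexample on monotonicity in $\sigma$.

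In Section 2 we derive exact formulas for the derivative of $w$. We also write $w=\mathbb EW/\rho-m$, where $W$ is an integer that increases with the delays. At very high load $W$ sticks to a single value over whole intervals of $\sigma$. On those intervals, time lost by being late is recovered in the queue.

In Section 3 we prove that replacing $m$ by $m+1$ lengthens the queue at every load (Theorem 5). An extra geometric delay can save at most the fractional part of its mean, and this is sharp (Theorem 6). For every $\sigma$, the infimum of $\partial w/\partial m$ over all loads is $-1$ (Theorem 7).

In Section 4 we show that $\partial_\sigma w>0$ whenever $\sigma\ge C_0\Lambda$, for an absolute constant $C_0$ (Theorem 8). In Section 5 we compute the limiting derivative when $\sigma$ and $\Lambda$ grow proportionally. It oscillates with a period shorter than one slot (Theorem 11). This gives our main result, Theorem 13:
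$$\sup\{\sigma:\ \partial_\sigma w(\sigma,\rho)\le0\}\ \sim\ \frac1{\gamma_*}\log\frac1{1-\rho}\qquad(\rho\to1).$$

## 2. Stationary queue: representation and derivative in the mean delay

Slot $t$ is the interval $[t,t+1)$. Put $G_i=\lfloor\xi_i\rfloor$, so that $P(G_i\ge k)=q^k$, and put $T_i=i+G_i$. Let $B_i=0$ if customer $i$ balks and $B_i=1$ otherwise. The arrival slot $X_i$ equals $T_i$ if $B_i=1$. Otherwise it is a symbol $\dagger$ that belongs to no interval.

Let $A_t=\#\{i:X_i=t\}$. We write $A(x,y]$, $B(x,y]$ and $H(x,y]$ for the sums of $A_t$, $B_t$ and $1-B_t$ over $x<t\le y$. The letters $C,c$ denote positive constants, which are absolute in Sections 2 and 4.

Up to (2.5), the $G_i$ may be i.i.d. copies of any non-negative integer variable $G$ of finite mean. We write $Q[G]$, $W[G]$ and $w[G]$ when its law matters.

The backlog obeys $Q_t=(Q_{t-1}+A_t-1)^+$, and the queue length of [11] is $n_{t+1}=Q_{t-1}+A_t$. The stationary solution is given by Loynes' formula
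$$Q:=Q_0=\max_{x\le0}S(x),\qquad S(x)=A(x,0]+x, \tag{2.1}$$
and $w=\mathbb EQ/\rho$ by Little's law.

**Lemma 1.** *Consider any system of independent customers with $\mathbb EA_t\le\rho$ for all $t\le0$. Then $S(x)\to-\infty$ almost surely as $x\to-\infty$. The variable $R=\max\{|x|:S(x)\ge0\}$ satisfies $\max(Q,A_0)\le R$ and*
$$P(R=r)\le P(S(-r)\ge0)\le\lambda^r,\qquad \lambda=\rho e^{1-\rho}\le\min(e\rho,\,e^{-\varepsilon^2/2}).$$
*For fixed $\rho$ and Lipschitz $\phi$, the mean $\mathbb E\phi(Q)$ is continuous within this class under convergence of the finite-dimensional laws of $(A_t)$.*

*Proof.* Since $A(x,0]$ is a sum of independent indicators, $\mathbb E\rho^{-A(x,0]}\le e^{(1-\rho)|x|}$. Hence $P(S(x)\ge j)\le\lambda^{|x|}\rho^j$ for every integer $j$. The bounds on $Q$ and $A_0$ follow from $S(x-1)\ge S(x)-1$. Restricting (2.1) to $|x|\le r$ changes $Q$ by at most $R\mathbf 1\{R>r\}$, whose mean tends to zero uniformly in the class. ∎

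Taking means in the recursion for $Q_t$ gives
$$P(Q_{t-1}+A_t=0)=\varepsilon. \tag{2.2}$$

Let $l_t=\#\{i\le t:B_i=1,\ T_i>t\}$ be the number of late customers. It is a sum of independent indicators with means $\rho P(G\ge k)$, $k\ge1$, and $l_t=l_{t-1}+B_t-A_t$. Therefore $W_t=Q_t+l_t$ satisfies
$$W_t=\max(W_{t-1}-1+B_t,\ l_t),\qquad W:=W_0=\max_{x\le0}\big(l_x-H(x,0]\big). \tag{2.3}$$
Here $l_x-H(x,0]=S(x)+l_0$, so (2.1) and (2.3) have the same maximisers. The variable $W$ is non-decreasing in every delay, and
$$w[G]=\mathbb EW/\rho-\mathbb EG. \tag{2.4}$$
The variables $l_x$ and $H(x,0]$ are independent, and $\sum_{x\le0}P(H(x,0]=h)=1/\varepsilon$ for each $h\ge0$. A union bound gives
$$P(W\ge j)\le\varepsilon^{-1}\sum_{i\ge j}P(l_0\ge i). \tag{2.5}$$

We return to exponential delays. Let $a$ and $b$ be the smallest and largest maximisers of $S$. For $a<t\le b$, let $t^+$ be the first maximiser that is at least $t$. Put $g(v)=\max(v,0)\,e^{-v}$. The next result is a formula of Russo type.

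**Theorem 2.** *The function $w$ is continuously differentiable in $\sigma$, and*
$$\sigma\,\partial_\sigma w=\mathbb E\Gamma,\qquad \Gamma=\sum_{i:\ a<X_i\le b}\Big[g\big(\beta(X_i^++1-i)\big)-g\big(\beta(a+1-i)\big)\Big], \tag{2.6}$$
$$\partial_\beta\,\mathbb EW=-\mathbb EY,\qquad Y=\sum_{i\le a:\ B_i=1,\ T_i>b}(a+1-i). \tag{2.7}$$

*Proof.* Let $Q^{(i)}$ and $a_i$ be the values of $Q$ and $a$ after customer $i$ is deleted. They are independent of $X_i$, and
$$Q=Q^{(i)}+\mathbf 1\{a_i<X_i\le0\}.$$
We have $P(x<X_i\le0)=\rho[P(G\ge x+1-i)-P(G\ge1-i)]$ and $\sigma\partial_\sigma P(G\ge k)=g(\beta k)$. Differentiating the law of one customer at a time gives
$$\sigma\,\partial_\sigma w=\mathbb E\sum_i\Big[g\big(\beta(a_i+1-i)\big)-g\big(\beta(1-i)\big)\Big]. \tag{2.8}$$

To justify this, first keep only the customers $-n\le i\le0$, so that $\mathbb EQ$ is a polynomial in $q$. Deleting customers lowers $S$, so every $a_i$ lies in $[-R,0]$, with $R$ taken in the full system. Since $g$ has total variation $2/e$, the absolute values of the summands add up to at most $R$. As $n\to\infty$, the probability that an omitted customer arrives in $(-R,0]$ tends to zero, and so does the mean of the omitted terms. Both limits are locally uniform in $\sigma$. Hence the truncated means and their derivatives converge locally uniformly.

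Deleting a customer with $X_i\le0$ lowers $S(x)$ by one exactly for $x<X_i$. Thus $a_i=X_i^+$ if $a<X_i\le b$, and $a_i=a$ otherwise. Moreover $\sum_ig(\beta(x+1-i))=\sigma\partial_\sigma m$ for every integer $x$. So $g(\beta(1-i))$ may be replaced by $g(\beta(a+1-i))$ in (2.8), which proves (2.6).

Adding $\sigma\partial_\sigma m$ to (2.8) and using (2.4), we get
$$\sigma\partial_\sigma\mathbb EW=\rho\,\mathbb E\sum_ig\big(\beta(a_i+1-i)\big)=\beta\,\mathbb E\sum_i(a_i+1-i)\,B_i\mathbf 1\{i\le a_i<T_i\}.$$
When $B_i=1$, we have $T_i>a_i$ exactly when $T_i>b$, and then $a_i=a$. As $\sigma\partial_\sigma=-\beta\partial_\beta$, this proves (2.7). ∎

We will pass from estimates of $\mathbb EW$ to estimates of its derivative by means of the following bound.

**Lemma 3.** *Fix $\rho$ and put $f(\beta)=\mathbb EW$. For every $\eta>0$,*
$$f(\beta+\eta)\le f(\beta)+\eta f'(\beta)+C\eta^2\sigma^2(1+\sigma+\Lambda)^2 .$$

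*Proof.* Replace $\xi_i$ by $\min(\xi_i,\zeta_i)$, where the $\zeta_i$ are independent and exponential of rate $\eta$. No $l_x$ increases. If a customer counted in $Y$ has $\zeta_i<a+1-i$, then $l_x$ drops at every $x\in[a,b]$, so $W$ drops by at least one. Given the original system, this has probability $1-e^{-\eta Y}\ge\eta Y-\eta^2Y^2/2$. By (2.7), it remains to bound $\mathbb EY^2$.

Put $Y_x=\sum_{i\le x<T_i}(x+1-i)$. Then $Y\le Y_a$, and $\mathbb Ee^{\beta Y_x/2}\le\prod_{k\ge1}(1+e^{-\beta k/2})\le e^{2\sigma}$. By Cauchy–Schwarz and Lemma 1,
$$\mathbb Ee^{\beta Y/4}\le e^\sigma\sum_{x\le0}P(a=x)^{1/2}\le Ce^{\sigma}\varepsilon^{-2}.$$
Thus $P(\beta Y/4>\sigma+2\Lambda+u)\le Ce^{-u}$, and $\mathbb EY^2\le C\sigma^2(1+\sigma+\Lambda)^2$. ∎

## 3. Whole slots and fractions of a slot

We first show that making two customers more alike lengthens the queue.

**Lemma 4.** *In a system as in Lemma 1, replace the laws $\mu,\nu$ of the arrival slots of two customers by $\alpha\mu+(1-\alpha)\nu$ and $(1-\alpha)\mu+\alpha\nu$, where $0<\alpha<1$. Then $\mathbb E\phi(Q)$ does not decrease, for any non-decreasing convex Lipschitz $\phi$.*

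*Proof.* Condition on the other customers, and compute $S$, its maximum $M$ and its smallest maximiser $a$ from them alone. Let $a'$ be the smallest $x$ with $S(x)\ge M-1$. Then $a'<a$. Put $J=(a,0]$ and $J'=(a',a]$.

An arrival in $J$ raises the maximum by one. Arrivals outside $J$ contribute only if both lie in $J'$, and then they raise it by one together. So if the two customers arrive at $x$ and $y$,
$$\phi(Q)=\phi(M)+d_1\big[\mathbf 1_J(x)+\mathbf 1_J(y)+\mathbf 1_{J'}(x)\mathbf 1_{J'}(y)\big]+d_2\mathbf 1_J(x)\mathbf 1_J(y),$$
where $d_1,d_2\ge0$ are the first and second forward differences of $\phi$ at $M$. The replacement changes the conditional mean by
$$\alpha(1-\alpha)\Big[d_1\big(\mu(J')-\nu(J')\big)^2+d_2\big(\mu(J)-\nu(J)\big)^2\Big]\ge0. \tag{3.1}$$
This proves the lemma. ∎

*Remark 1.* Pairwise averaging is a classical device for sums of Bernoulli variables, going back to Hoeffding [9]. Positivity of the kind seen in (3.1) also underlies Liggett's comparison of exclusion with independent particles [12, Ch. VIII], and the concavity results for matroid rank in [6]. What is particular to geometric delays is identity (3.2) below.

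Let $G^{(m)}$ be geometric on $\{0,1,\dots\}$ with mean $m\ge0$. Summands in a delay are always independent. The case $Z=0$ of the next theorem is $EDA/D/1$.

**Theorem 5.** *Let $Z$ be a non-negative integer delay of finite mean. For all $m\ge0$, $\rho\in(0,1)$ and non-decreasing convex $\phi$,*
$$\mathbb E\phi\big(Q[Z+G^{(m)}]\big)\le\mathbb E\phi\big(Q[Z+G^{(m+1)}]\big).$$
*Moreover $w[Z+G^{(m)}]<w[Z+G^{(m+1)}]$.*

*Proof.* By monotone convergence we may take $\phi$ Lipschitz. By a shift of time we may assume $P(Z=0)>0$. Let $\mu_i$, $\mu_i'$ and $\nu_i$ be the laws of $X_i$ when the delay is, respectively,
$$Z+G^{(m)},\qquad Z+G^{(m+1)},\qquad Z+G^{(m)}+G^{(m+1)}.$$
With $\alpha=(m+1)/(m+2)$ we have
$$\mu_i'=\alpha\mu_i+(1-\alpha)\nu_{i+1},\qquad \nu_i=(1-\alpha)\mu_i+\alpha\nu_{i+1}. \tag{3.2}$$
Indeed, $G^{(m)}$ has generating function $1/(1+m(1-z))$, so (3.2) reduces to the identities
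$$1+m(1-z)=\alpha[1+(m+1)(1-z)]+(1-\alpha)z,\qquad 1=(1-\alpha)[1+(m+1)(1-z)]+\alpha z.$$

For $j\le1$, let $\mathcal H_j$ be the system of independent customers with laws $\mu_i$ for $i<j$, laws $\mu_i'$ for $i\ge j$, and one extra customer with law $\nu_j$. In the slots $t\le0$, $\mathcal H_1$ is the system with delay $Z+G^{(m)}$. By (3.2), the passage from $\mathcal H_{j+1}$ to $\mathcal H_j$ is the operation of Lemma 4. It preserves $\mathbb EA_t=\rho$ for $t\le0$ and does not decrease $\mathbb E\phi(Q)$.

As $j\to-\infty$, the contribution of the laws $\mu_i'$ to $\mathbb EA_t$ tends to $\rho$, so that of all other customers tends to zero. By Lemma 1, $\mathbb E\phi(Q)$ converges to its value for the delay $Z+G^{(m+1)}$.

For strictness, take $\phi(x)=x$ in the step from $\mathcal H_1$ to $\mathcal H_0$. By (2.2), the other customers give $a=0$ with probability at least $\varepsilon$. Then $0\in J'$, so $\mu_0(J')>0=\nu_1(J')$ and (3.1) is positive. ∎

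Fractional increments behave differently. Write $\{m\}=m-\lfloor m\rfloor$.

**Theorem 6.** *For every $m\ge0$,*
$$\inf_{Z,\rho}\big(w[Z+G^{(m)}]-w[Z]\big)=-\{m\},$$
*where $\rho$ ranges over $(0,1)$ and $Z$ over non-negative integer delays of finite mean. The infimum is the same if $Z$ is restricted to geometric laws.*

*Proof.* Since $G^{(m)}$ stochastically dominates $G^{(\lfloor m\rfloor)}$, formula (2.4) and Theorem 5 give
$$w[Z+G^{(m)}]+m\ \ge\ w[Z+G^{(\lfloor m\rfloor)}]+\lfloor m\rfloor\ \ge\ w[Z]+\lfloor m\rfloor .$$

For the converse, let $P(Z\ge k)=q^k$, with $q$ to be chosen. Cut the customers $i\le0$ into consecutive blocks of length $k$. Going backwards, let block $K$ be the first in which every $T_i$ exceeds the last index of the block. Then $K$ is independent of $(B_i)$ and has mean $q^{-\binom{k+1}2}$. By (2.3), $W[Z]\ge k-H(-Kk,0]$, so
$$\mathbb EW[Z]\ge k-\varepsilon k\,q^{-\binom{k+1}2}. \tag{3.3}$$

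Let $D$ be any non-negative integer delay with $\mathbb Eq^{-D}=q^{-s}<\infty$. Then $P(Z+D\ge i)\le q^{i-s}$. A union bound over sets of $j$ late customers gives
$$P(l_0\ge j)\le q^{\binom{j+1}2-sj}/(q;q)_\infty,\qquad (q;q)_\infty=\prod_{i\ge1}(1-q^i).$$
By (2.5), for every integer $n\ge0$,
$$\mathbb EW[Z+D]\le n+\frac1{\varepsilon\,(q;q)_\infty}\sum_{j>n}(j-n)\,q^{\binom{j+1}2-sj}. \tag{3.4}$$

Suppose $D$ has an exponential moment, and put $r=\lfloor\mathbb ED\rfloor$. As $q\to1$ we have $s\to\mathbb ED$, so we can fix $q$ with $s<r+1$. Choose
$$\varepsilon=k^{-7}q^{\binom{k+1}2},\qquad k\to\infty. \tag{3.5}$$
Then $\mathbb EW[Z]\ge k-k^{-6}$, while $\mathbb EW[Z+D]\le k+r+O(k^7q^{(r+1-s)k})$. By (2.4),
$$w[Z+D]-w[Z]\le-\{\mathbb ED\}+o(1). \tag{3.6}$$
Taking $D=G^{(m)}$ completes the proof. ∎

*Remark 2.* For general extra delays, an integer mean offers no protection. By (3.6), a Bernoulli delay of mean $u<1$ saves almost $u$ for suitable $Z$ and $\rho$. Now move mass $(1-u)/n$ from $0$ to $n$. The mean becomes exactly one, and by Lemma 1 the saving persists for large $n$. So a bounded extra delay of mean one can save almost a whole slot.

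The same estimates settle the question of monotonicity within $EDA/D/1$.

**Theorem 7.** *For every $\sigma>0$, $\ \inf_{0<\rho<1}\partial w/\partial m=-1$.*

*Proof.* The lower bound follows from (2.4), since $W$ increases with the delays. Choose $\varepsilon$ as in (3.5), so that $\Lambda=O(k^2)$, and put $\eta=k^{-5}$. By (3.4) with $D=0$, $f(\beta)\le k+O(k^7q^k)$. By (3.3), $f(\beta+\eta)\ge k-O(k^{-6})$. Lemma 3 now gives $0\le-f'(\beta)=O(1/k)$, and (2.4) concludes. ∎

*Remark 3.* For a concrete instance, take $\varepsilon=10^{-24}$ and $k=n=6$. Then (3.3) gives $\mathbb EW\ge5.994$ at $q=0.10$, and (3.4) gives $\mathbb EW\le6.002$ at $q=0.11$. Meanwhile $m$ grows by more than $0.012$. The less punctual customers wait less.

## 4. Monotonicity for large delays

We now show that a reversal requires a load exponentially close to one in $\sigma$.

**Theorem 8.** *There is an absolute constant $C_0$ such that $\partial_\sigma w>0$ whenever $\sigma\ge C_0\Lambda$. If $\rho\le10^{-3}$, then $\partial_\sigma w>0$ for all $\sigma>0$.*

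*Proof.* We estimate (2.6). Put $N=b-a\le R$. Since $S(a)=S(b)$, the sum $\Gamma$ has $N$ terms. For $k\ge0$,
$$g(\beta(k+1))-g(\beta k)=\beta(q^{k+1}-kpq^k)\in[-\beta q,\beta q],$$
and this difference vanishes for $k<0$. Hence
$$|\Gamma|\le\beta qR^2. \tag{4.1}$$

*Light traffic.* Let $\Gamma_0=\sum_{i:X_i=0}[g(\beta(1-i))-g(-\beta i)]$. Summing geometric series gives $\mathbb E\Gamma_0=\rho\beta q/(1+q)^2$. Also $|\Gamma_0|\le\beta qR$, and $\Gamma=\Gamma_0$ when $R\le1$. For $\rho\le10^{-3}$, Lemma 1 gives
$$\mathbb E\Gamma\ge\beta q\Big[\frac\rho4-2\sum_{r\ge2}r^2(e\rho)^r\Big]\ge\beta q\Big[\frac\rho4-60\rho^2\Big]>0.$$

From now on $\rho\ge10^{-3}$. We fix a small absolute $\delta>0$ and take $\sigma$ larger than a constant depending on $\delta$. Constants that multiply $\delta$ below do not depend on it.

*Ages of the late customers.* Let $\mathcal F$ be generated by all $B_t$ and $l_t$. It determines $(A_t)$ and $S$. The customers who may arrive in slot $t$ form the pool
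$$\mathcal P_t=\{i\le t:B_i=1,\ T_i\ge t\},\qquad L_t=|\mathcal P_t|=l_{t-1}+B_t.$$
Given the past and $A_t$, those who do arrive form a uniformly chosen subset of the pool. By memorylessness, the choice has no influence on later counts. Therefore, whenever the denominators are positive,
$$P(i\in\mathcal P_t\mid\mathcal F)=B_i\prod_{s=i}^{t-1}\frac{l_s}{L_s},\qquad P(X_i=t\mid\mathcal F)=\frac{A_t}{L_t}\,P(i\in\mathcal P_t\mid\mathcal F).$$
The age distribution $\pi_t(k)=P(t-k\in\mathcal P_t\mid\mathcal F)/L_t$ consequently satisfies
$$\sum_{j\ge k}\pi_t(j)=\prod_{s=t-k+1}^t\Big(1-\frac{B_s}{L_s}\Big). \tag{4.2}$$
Writing $\chi_t(u)=\sum_k\pi_t(k)\,g(u+\beta k)$, we obtain
$$\mathbb E[\Gamma\mid\mathcal F]=\sum_{a<t\le b}A_t\Big[\chi_t\big(\beta(t^++1-t)\big)-\chi_t\big(-\beta(t-1-a)\big)\Big]. \tag{4.3}$$

Call slot $t$ *regular* if, for all $0\le k\le\sigma/\delta$,
$$|l_{t-k}-\rho\sigma|\le\delta\rho\sigma\qquad\text{and}\qquad|B(t-k,t]-\rho k|\le\delta\rho\sigma.$$
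Since $|m-\sigma|\le1$, Chernoff bounds show that a slot is irregular with probability at most $e^{-c\sigma}$.

At a regular slot, (4.2) equals $e^{-\beta k}+O(\delta)$ for $k\le\sigma/\delta$, and hence for all $k$ by monotonicity. The scaled age is thus within Kolmogorov distance $O(\delta)$ of a unit exponential variable. Put
$$\chi(u)=\int_0^\infty g(u+v)e^{-v}\,dv=\begin{cases}\frac14(1+2u)e^{-u},&u\ge0,\\[2pt] \frac14e^{u},&u\le0.\end{cases}$$
Both $g$ and $g'$ have bounded variation. So at a regular slot, $\chi_t-\chi$ has supremum norm and Lipschitz constant $O(\delta)$. The function $\chi$ is convex on $[-1.1,0]$ and concave on $[0,1.1]$. Checking the endpoints gives
$$\chi(-u)+\frac u{100}\le\frac14\le\chi(u)-\frac u{100},\qquad0\le u\le1.1. \tag{4.4}$$

*Positivity on regular paths.* Let $\mathcal G$ be the event that all slots in $[-R,0]$ are regular. We claim that on $\mathcal G$
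$$\mathbb E[\Gamma\mid\mathcal F]\ge\frac\beta{200}\,\mathbf 1\{N\ge1\}. \tag{4.5}$$
Put $d=\lfloor1.1\sigma\rfloor$. If $N\le d$, then by (4.4) each bracket in (4.3) is at least $(\frac1{100}-C\delta)\beta(t^+-a)\ge\beta/200$.

Suppose $N>d$. The maximisers divide $(a,b]$ into cells. If no cell is longer than $d$, all $N$ arrivals satisfy $t^++1-t\le d$. Otherwise let $y$ be the right end of a longer cell. The arrivals in $(y-d,y]$ satisfy this inequality. By regularity, $A(y-d,y]$ and $A(a,a+d]$ both equal $\rho d+O(\delta\sigma)$, and the second is at least $d$ because $a$ maximises $S$.

In both cases, at least $(1.1-C\delta)\sigma$ arrivals satisfy $t^++1-t\le d$. By (4.4) and $\chi_t\ge0$, the positive terms of (4.3) add up to at least $(1.1-C\delta)\sigma/4$. Only members of $\mathcal P_{a+1}$ contribute negative terms to $\Gamma$. In conditional mean, these terms have total size at most
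$$L_{a+1}\chi_{a+1}(0)\le(1+C\delta)\sigma/4 .$$
For small $\delta$ the difference is at least $\sigma/50$, which proves (4.5).

*Irregular paths.* By Cauchy–Schwarz and Lemma 1,
$$\mathbb E[R^2;\mathcal G^c]\le\sum_rr^2\lambda^{r/2}\big((r+1)e^{-c\sigma}\big)^{1/2}\le C\varepsilon^{-8}e^{-c\sigma/2}.$$
We have $N\ge1$ whenever $Q_{-1}=0$ and $A_0=1$. By (2.2), $P(Q_{-1}=0)\ge\varepsilon$. If slot $-1$ is regular, then $A_0=1$ has conditional probability at least $c$ given the past, since $A_0$ is binomial with parameters $L_0$ and $p$. Thus $P(N\ge1)\ge c(\varepsilon-e^{-c\sigma})$. Together with (4.1) and (4.5), this gives
$$\sigma\,\mathbb E\Gamma\ge\tfrac1{200}P(N\ge1)-2\,\mathbb E[R^2;\mathcal G^c]\ge c\varepsilon-C\varepsilon^{-8}e^{-c\sigma/2}.$$
The right side is positive for $\sigma\ge C(1+\Lambda)$. Since $\Lambda\ge10^{-3}$, the theorem follows. ∎

## 5. The threshold in heavy traffic

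It remains to study the scale on which $\sigma$ is proportional to $\Lambda$. For $\theta>0$ define
$$\Psi(\theta)=\int_0^\theta\frac{v\,dv}{1-e^{-v}}=-\mathrm{Li}_2(1-e^\theta),\qquad I(\theta)=\theta\Psi'(\theta)-\Psi(\theta).$$
Then $\Psi'>1$, $\Psi''>0$, and $I$ is an increasing bijection of $(0,\infty)$. Let $V(\theta,x)$ be the variance of the discrete Gaussian law on $\mathbb Z$, whose weights are proportional to $e^{-\theta(n-x)^2/2}$. Constants may now depend on $\theta$.

The process $l_t$ is an ergodic Markov chain [11, Lemma 1] that rises by at most one per step. Let $P_k$ be its stationary probabilities, and let $h_k$ be the mean time to reach $k$ from $0$. The mean time to reach $k$ from $j\le k$ is then $h_k-h_j$. The following estimates are proved in Appendix A.

**Lemma 9.** *Let $\sigma\to\infty$, $\rho\to1$ and $k/\sigma\to\Psi'(\theta)$, with $\theta>0$.*

*(i) We have $\sigma^{-1}\log P_k\to-I(\theta)$, and eventually $P_{k+n}\le e^{-cn}P_k$ for all $n\ge0$. If $\sigma'-\sigma\to s$ and $j$ is a fixed integer, then*
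$$P_{k+j}(\sigma')/P_k(\sigma)\to e^{s\Psi(\theta)-j\theta}.$$

*(ii) The product $h_kP_k$ tends to a constant $\omega(\theta)\in(0,\infty)$, and eventually $h_{k-n}P_k\le Ce^{-cn}$ for $0\le n\le k$.*

The link with the queue is a balance relation.

**Lemma 10.** *For every $j\ge1$,*
$$0\le\varepsilon h_jP(W=j)-P(W<j)\le\varepsilon\,\mathbb Eh_{\min(l_0,j)}.$$

*Proof.* Put $u(l)=(h_j-h_l)^+$ and $U_t=u(l_t)\mathbf 1\{W_t<j\}$. By (2.3) there are three cases.

- If $W_0<j$, then $U_1=u(l_1)$, whose conditional mean is $u(l_0)-1$.
- If $W_0=j$, then $U_1=u(l_1)\mathbf 1\{B_1=0\}$.
- If $W_0>j$, then $U_1=0$.

Since $\mathbb EU_1=\mathbb EU_0$, we get $P(W<j)=\mathbb E[u(l_1);\,W_0=j,\ B_1=0]$. On this event $l_1\le l_0\le j$, so $h_j-h_{l_0}\le u(l_1)\le h_j$. Finally, $B_1$ is independent of $(W_0,l_0)$. ∎

**Theorem 11.** *Let $\sigma\to\infty$ and $\Lambda/\sigma\to I(\theta)$ along a sequence, with $0<\theta<\infty$. There are a subsequence and a number $x_0$ such that, locally uniformly in $s\in\mathbb R$,*
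$$\partial_\sigma w(\sigma+s,\rho)\ \longrightarrow\ \Psi(\theta)\,V\Big(\theta,\ x_0+s\,\frac{\Psi(\theta)}\theta\Big)-1 .$$

*Proof.* Let $k$ be the largest integer with $P_k(\sigma)\ge\varepsilon$. Lemma 9(i), applied at parameters on either side of $\theta$, shows that $k/\sigma\to\Psi'(\theta)$. It then gives $1\le P_k/\varepsilon\le e^\theta+o(1)$. Pass to a subsequence along which this ratio converges.

Fix $s$ and consider the system with mean delay
$$\sigma_s=(\beta-s\beta^2)^{-1}=\sigma+s+o(1).$$
By Lemma 9 there is an $x_0$, independent of $s$, such that for every fixed $j$
$$\frac1{\varepsilon h_{k+j}}\to u_j:=e^{-\theta(j-\frac12-x)},\qquad x=x_0+s\Psi(\theta)/\theta .$$

*The law of $W$.* By (2.5) and Lemma 9(i), $P(W\ge k+n)\le Ce^{-cn}$. By Lemmas 10 and 9(ii), $P(W<k-n)\le\varepsilon h_{k-n}\le Ce^{-cn}$. So $W-k$ is uniformly integrable.

At level $k+j$, the error term of Lemma 10 is at most $C\,\mathbb Ee^{-c(k+j-l_0)^+}$. This tends to zero, because $l_0/\sigma\to1<\Psi'(\theta)$ in probability. Every limit $\mathcal W$ of $W-k$ therefore satisfies $P(\mathcal W=j)=u_jP(\mathcal W<j)$, which forces
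$$P(\mathcal W\le j)=\prod_{i>j}(1+u_i)^{-1}. \tag{5.1}$$
Hence $\mathbb EW-k\to\mathbb E\mathcal W$.

*The mean of $\mathcal W$.* We use the particle interpretation of Jacobi's triple product (compare [3]). Occupy each site $i\in\mathbb Z$ independently with odds $u_i$. By (5.1), $\mathcal W$ has the law of the highest occupied site.

Almost surely, the occupied sites can be written uniquely as $K+\kappa_1,\ K-1+\kappa_2,\ K-2+\kappa_3,\dots$, where $K\in\mathbb Z$ and $\kappa$ is an integer partition. Moving one particle up by one site multiplies the probability of a configuration by $e^{-\theta}$. Passing from $(K-1,\emptyset)$ to $(K,\emptyset)$ multiplies it by $u_K$. The probability of $(K,\kappa)$ is thus proportional to
$$e^{-\theta(K-x)^2/2}\,e^{-\theta|\kappa|}.$$
So $\mathcal W$ has the law of $K+\kappa_1$, where $K$ is discrete Gaussian and the law of $\kappa_1$ does not depend on $x$. Consequently
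$$\partial_x\mathbb E\mathcal W=\theta V(\theta,x),\qquad\partial_s\mathbb E\mathcal W=\Psi(\theta)V(\theta,x).$$

*The derivative.* Put $F(s)=f(\beta-s\beta^2)-k$. On any bounded interval, Lemma 3 and $\Lambda=O(\sigma)$ give
$$F(s')\le F(s)+(s'-s)F'(s)+C(s'-s)^2,\qquad s'<s.$$
This says that the chord slopes of $F(s)-Cs^2$ are non-increasing in their right endpoint, so that function is concave. If differentiable concave functions converge pointwise on an open interval to a differentiable function, their derivatives converge locally uniformly [14, Theorem 25.7]. Hence $F'(s)\to\Psi(\theta)V(\theta,x)$ locally uniformly.

Finally, $F'(s)=(1+o(1))\,\partial_\sigma\mathbb EW$ at $\sigma_s$, and $dm/d\sigma=\beta^2q/p^2\to1$. The result follows from (2.4), and local uniformity allows us to replace $\sigma_s$ by $\sigma+s$. ∎

*Remark 4.* The limiting slope is periodic in $s$, with period $\theta/\Psi(\theta)<1$. Its average over a period is $\Psi(\theta)/\theta-1>0$, in agreement with Theorem 5. At integer $x$ it tends to $-1$ as $\theta\to\infty$.

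The sign of the slope is settled in Appendix B, where we prove the following.

**Lemma 12.** *The equation*
$$\Psi(\theta)\sum_{n\in\mathbb Z}n^2e^{-\theta n^2/2}=\sum_{n\in\mathbb Z}e^{-\theta n^2/2} \tag{5.2}$$
*has a unique positive root $\theta_*$. If $0<\theta<\theta_*$, then $\Psi(\theta)V(\theta,x)>1$ for all $x$. If $\theta>\theta_*$, then $\Psi(\theta)V(\theta,0)<1$.*

Put $\gamma_*=I(\theta_*)$. Numerically, $\theta_*\approx8.68$ and $\gamma_*\approx36.0$.

**Theorem 13.** *Let $\sigma_*(\rho)=\sup\{\sigma:\partial_\sigma w(\sigma,\rho)\le0\}$. Then*
$$\lim_{\rho\to1}\frac{\sigma_*(\rho)}{\log\frac1{1-\rho}}=\frac1{\gamma_*}.$$
*More precisely, fix $\gamma>0$. For all $\rho$ close enough to one:*

*(i) if $\gamma<\gamma_*$, then $\partial_\sigma w>0$ for every $\sigma\ge\Lambda/\gamma$;*

*(ii) if $\gamma>\gamma_*$, then $\partial_\sigma w<0$ for some $\sigma\in[\Lambda/\gamma,\ \Lambda/\gamma+1]$.*

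*Proof.* If (i) fails, there is a sequence with $\rho\to1$, $\sigma\ge\Lambda/\gamma$ and $\partial_\sigma w\le0$. By Theorem 8, $\sigma<C_0\Lambda$. Along a subsequence, therefore, $\Lambda/\sigma\to I(\theta)$ with $0<\theta<\theta_*$. By Theorem 11 at $s=0$ and Lemma 12, the derivative has a positive limit along a further subsequence. This is a contradiction.

If (ii) fails along a sequence $\rho\to1$, apply Theorem 11 with $\sigma=\Lambda/\gamma$, so that $\theta>\theta_*$. Since $\Psi(\theta)/\theta>1$, the number $x_0+s\Psi(\theta)/\theta$ is an integer for some $s\in[0,1]$. There the limiting derivative is $\Psi(\theta)V(\theta,0)-1<0$, again a contradiction. ∎

## 6. Conclusions

In $EDA/D/1$, an extra whole slot of mean lateness always lengthens the queue, but a small increase in lateness can shorten it. As $\rho\to1$, the last such reversal occurs at $\sigma\sim\Lambda/\gamma_*$. For large delays this requires loads far closer to one than any met in applications, which supports the usual intuition there. We have not computed $C_0$, however, so Theorem 8 does not certify a given practical pair $(\sigma,\rho)$.

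Two questions remain open. The first is whether the mean wait is monotone in $\sigma$ when service may start at any real time. The second is whether some independent extra delay can save more than one slot. Theorem 6 excludes this for geometric extra delays, and Remark 2 shows that no smaller universal bound is possible even when the mean is an integer.

## Appendix A. Rare values of the number of late customers

*Proof of Lemma 9(i).* The logarithmic moment generating function of $l_0$ is
$$M(v,\sigma)=\sum_{j\ge1}\log\big(1+\rho e^{-j/\sigma}(e^v-1)\big).$$
Differentiation in $v$ shows that $\Psi(v)=\int_0^\infty\log(1+e^{-u}(e^v-1))\,du$. Riemann sums give, locally uniformly in $v>0$,
$$\frac M\sigma\to\Psi,\qquad\frac{\partial_vM}\sigma\to\Psi',\qquad\frac{\partial_v^2M}\sigma\to\Psi'',\qquad\partial_\sigma M\to\Psi,\qquad\partial_v\partial_\sigma M=O(1).$$
The fourth limit uses an integration by parts.

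Choose $v$ with $\partial_vM(v,\sigma)=k$, so that $v\to\theta$. Tilt the law at $\sigma'$ by $e^{vl_0}$. Then $l_0$ is still a sum of independent indicators, with mean $k+O(1)$ and variance asymptotic to $\sigma\Psi''(\theta)$.

For any such sum $\Sigma$, with mean $\mu$ and standard deviation $\varsigma$, Platonov's local limit theorem (see [13]) states that
$$\sup_n\big|\varsigma P(\Sigma=n)-(2\pi)^{-1/2}e^{-(n-\mu)^2/2\varsigma^2}\big|\le C/\varsigma,$$
with $C$ absolute. It extends to convergent infinite sums by taking limits. Hence
$$P_{k+j}(\sigma')\sim\frac{e^{M(v,\sigma')-v(k+j)}}{\sqrt{2\pi\sigma\Psi''(\theta)}},$$
which gives both limits in (i). The sequence $(P_k)$ is log-concave, being a limit of Bernoulli convolutions. So $P_{k+1}/P_k\to e^{-\theta}$ implies the bound on $P_{k+n}$. ∎

*Proof of Lemma 9(ii).* Let $\Delta_j=h_j-h_{j-1}$ be the mean passage time from $j-1$ to $j$. One extra initial customer raises the chain by at most one, so $\Delta_j\le\Delta_{j+1}$.

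Put $k_1=\lfloor\sigma\Psi'(\theta/2)\rfloor$. From any $j\ge k_1$ the chain steps down with probability at least $c$. The mean return time to $j$ is $1/P_j$, so $\Delta_j\le C/P_j$. By part (i) at $k_1$ and log-concavity, $P_{j+1}/P_j\le e^{-\theta/3}$ for $j\ge k_1$. Thus
$$\Delta_jP_k\le Ce^{-c(k-j)}$$
for $k_1\le j\le k$. Since $\Delta_j$ is monotone and $k-k_1\ge ck$, this holds for all $1\le j\le k$ with a smaller $c$. Summation gives $h_{k-n}P_k\le Ce^{-cn}$.

Now fix $n\ge1$ and start the chain at $k$. Let $\tau\ge1$ be the first time it is at $k$ or at most $k-n$. At a state $j>k-n$ the drift is $\rho q-pj\le-c$. Hence $\mathbb E\tau\le k/c=o(1/P_k)$. The mean return time to $k$ equals $\mathbb E\tau+\mathbb E[h_k-h_{l_\tau}]$, and so
$$1=h_kP_k\,P(l_\tau\ne k)+O(e^{-cn})+o(1).$$

The finite-dimensional laws of $l_t-k$ converge to those of a random walk with steps $1-\mathrm{Poisson}(\Psi'(\theta))$, which drifts to $-\infty$. Thus $P(l_\tau\ne k)$ converges to the probability that this walk reaches $(-\infty,-n]$ before returning to $0$. As $n\to\infty$, that probability tends to the probability of never returning, which is positive. Therefore $h_kP_k$ converges to its reciprocal $\omega(\theta)$. ∎

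## Appendix B. The critical value

*Proof of Lemma 12.* Equation (5.2) reads $\Xi(\theta)=1$, where $\Xi(\theta)=\Psi(\theta)V(\theta,0)$. Let $\Theta(x)=\sum_ne^{-\theta(n-x)^2/2}$, so that $(\log\Theta)''=\theta^2V-\theta$. Put $r_n=e^{-2\pi^2(2n-1)/\theta}$ and $y=\cos2\pi x$. By Poisson summation and the triple product, $\Theta(x)$ is a constant times $\prod_{n\ge1}(1+2r_ny+r_n^2)$. Therefore
$$V(\theta,x)=\frac1\theta-\frac{8\pi^2}{\theta^2}\sum_{n\ge1}\frac{r_n\big((1+r_n^2)y+2r_n\big)}{(1+2r_ny+r_n^2)^2}. \tag{B.1}$$
The derivative of a summand in $y$ has the sign of
$$(1+r_n^2)^2-8r_n^2-2r_n(1+r_n^2)y\ \ge\ (1+r_n)^2(1-4r_n+r_n^2).$$
For $\theta\le9$ we have $r_n<1/4$, so this is positive and $V(\theta,x)\ge V(\theta,0)$.

At $x=0$ the summands equal $r_n/(1+r_n)^2$. In particular $V(\theta,0)<1/\theta$ for all $\theta$. On $(0,5]$ the function $8\pi^2\theta^{-2}r_1/(1-r_1^2)$ is increasing, and at $5$ it is less than $1/16$. Since $\Psi(\theta)\ge\theta+\theta^2/4$,
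$$\Xi(\theta)\ge(1+\theta/4)(1-\theta/16)>1,\qquad0<\theta\le5.$$

Now let $\theta\ge5$. Because $\Psi'(v)/v$ is decreasing, $\Psi'/\Psi\le2/\theta\le2/5$. For the centred discrete Gaussian $K$ we have $K^4\ge K^2$, so
$$-\partial_\theta\log V(\theta,0)=\frac{\operatorname{Var}(K^2)}{2\,\mathbb EK^2}\ge\frac{1-V(\theta,0)}2>\frac25 .$$
Thus $\Xi$ is strictly decreasing on $[5,\infty)$. Finally, $\Psi(9)\le81/2+\pi^2/6<42.2$ and $V(9,0)\le\sum_nn^2e^{-9n^2/2}<0.0223$, so $\Xi(9)<1$. The root is therefore unique and lies in $(5,9)$, and both inequalities of the lemma follow. ∎
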